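# Optimal Online Warm Starts via Mixture-of-Experts Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A warm-started solver runs in time proportional to the distance between its starting point and the solution. When tasks arrive one after another, the starting points must be chosen before the solution is known. Blum and Srinivas (SODA 2025) compared online choices with the best $N$ moving starting points in hindsight. They obtained the competitive ratio $\mathcal O(N^4\ln^2N)$ for all $N$ at once, and $\mathcal O(N^2)$ when $N$ is known and only solver time is counted. We show that the optimal ratio is $\Theta(N)$. Our approach has a parallel in the theory of Mixture-of-Experts (MoE) in continual learning, where a task is routed to an expert that needs to move little. In every metric space, our router needs only $\mathcal O(N)$ active experts, and its total displacement is within a constant factor of the best offline routing to $N$ experts. For known $N$, this gives the ratio $\mathcal O(N)$ with all bookkeeping included. We then give a single deterministic algorithm whose solver time is $\mathcal O(N)$-competitive for every $N$ simultaneously. Randomized algorithms cannot do better, even on the real line. Finally, no bounded ratio exists when solver time grows as a power of the distance greater than one.

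## 1 Introduction

Many solvers accept an initial guess, and their running time is bounded by its distance from the solution. Such bounds are known for matchings, flows and discrete convex minimization (Dinitz et al., 2021; Davies et al., 2023; Sakaue & Oki, 2022). On a stream of related tasks, earlier solutions can therefore shorten later computations. One stored guess is not enough when the stream interleaves several drifting sources, because adapting the guess to one source spoils it for the others.

Blum & Srinivas (2025) formalized this problem as *online ball search*. The algorithm may run the solver from several points, and it pays for all the runs. The benchmark knows the whole stream, maintains $N$ moving guesses, and uses the right one for each task. Their main algorithm is deterministic, does not know $N$, and is $\mathcal O(N^4\ln^2N)$-competitive. A loss of order $N$ is unavoidable, so their work leaves the correct dependence on $N$ undetermined.

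We settle this question, which has a parallel in continual learning (CL). Li et al. (2025) study a Mixture-of-Experts (MoE) model in which each task updates one expert. Their gate is trained with a *locality loss*, which measures how far that expert moves, and an auxiliary loss based on accumulated load. For a warm-started solver, the displacement in the locality loss is the running time. Moreover, the benchmark of Blum and Srinivas is, within a factor of two, the smallest total displacement of any routing to $N$ experts. We build a gate from displacement and accumulated search effort, and analyze it on arbitrary task sequences.

We make three contributions.

We give *an optimal algorithm for known $N$*. It runs at most $74N$ experts at a time. Its total work, including distance evaluations and data structures, is $\mathcal O(N)$ times the benchmark (Theorem 1).

We show that *the optimal ratio requires neither knowledge of $N$ nor randomness*. One deterministic algorithm has $\mathcal O(N)$-competitive solver time for all $N$ (Theorem 2). If bookkeeping is also charged, we obtain the ratio $\mathcal O(N)$ with an additive $\mathcal O(N^4)$ per task, and the ratio $\mathcal O(N\ln^2N)$ without it.

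We identify *which power laws for the solver admit a bounded ratio*. If solver time is the $p$-th power of distance, our results hold for $p\le1$. For $p>1$, the ratio is unbounded already at $N=2$ (Proposition 4).

| Deterministic guarantee | Blum & Srinivas (2025) | This paper |
|---|---|---|
| Known $N$, solver time | $\mathcal O(N^2)$ | $\Theta(N)$ |
| Known $N$, total work | $\mathcal O(N^4\ln^2N)$ | $\Theta(N)$ |
| All $N$ at once, solver time | $\mathcal O(N^4\ln^2N)$ | $\Theta(N)$ |
| All $N$ at once, total work | $\mathcal O(N^4\ln^2N)$ | $\mathcal O(N\ln^2N)$ |

## 2 Related work

**Learning warm starts.** Dinitz et al. (2021) learn one fixed guess from i.i.d. tasks, and Khodak et al. (2022) compete with the best fixed guess online. The closest work is Blum & Srinivas (2025). The model and benchmark are theirs, as is the idea of searching in parallel from past solutions. Their bounds are the best that we know of. Their algorithm assigns decaying speeds to past solutions according to a recency ranking. We measure recency by accumulated search effort, which lets us bound the number of distinct starting points at each distance scale.

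**Server problems.** Blum and Srinivas also reduce ball search to the $N$-server problem, losing a factor $\mathcal O(N)$. The work function algorithm (Koutsoupias & Papadimitriou, 1995) then gives their $\mathcal O(N^2)$ bound. No improvement in server algorithms can bring this guarantee down to $\mathcal O(N)$. The server ratio is at least $N$ for deterministic algorithms (Manasse et al., 1990), and it is $\Omega(\ln^2N)$ in some spaces for randomized ones (Bubeck et al., 2023). We avoid these barriers because a stored solution can be copied.

**MoE in CL.** Li et al. (2025) analyze specialization, forgetting and generalization for random linear regression tasks drawn from a finite pool. They do not consider solver time or competitive analysis. We take from them the picture of routing tasks to experts by displacement. Our gate is an explicit rule, and our proofs do not use their theorems.

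**Other techniques.** Aging stored items by incurred cost appears in weighted caching (Young, 1994). Distance and recency are combined in the unified bound of Iacono (2001). Our buckets combine hierarchical nets (Krauthgamer & Lee, 2004) with geometrically growing windows (Datar et al., 2002). Our packing argument is related to the analysis of online Steiner trees (Imase & Waxman, 1991). For unknown $N$, we use multiplicative weights to combine online algorithms (Littlestone & Warmuth, 1994; Blum & Burch, 2000), and time sharing (Levin, 1973). Lemma 2 is a finite form of a classical weighted covering argument (Federer, 1969, §2.10.24; Mattila, 1995, Chapter 8). We prove every ingredient that we use.

## 3 Problem setting and MoE design

**Notation.** Let $(\mathcal X,d)$ be a metric space with a starting point $w_0$, and write $[N]=\{1,\dots,N\}$. For a set $P$ of indices, put $d(w,P)=\min_{s\in P}d(w,w_s)$, with value $\infty$ if $P$ is empty. Powers of two are $1,2,4,\dots$. Hidden constants are absolute unless stated otherwise.

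### 3.1 Online warm starts

**Tasks and solver.** In round $t\in[T]$, a task arrives with an unknown solution $w_t\in\mathcal X$. The solver can be started at any point $x$ and run for a positive integer number $r$ of steps. It returns $w_t$ if $d(x,w_t)\le r$. Otherwise, it returns either $w_t$ or nothing. Runs may be interleaved, and the round ends when one succeeds. The sequence $w_1,\dots,w_T$ is arbitrary, and $T$ is not known in advance.

The *solver time* is the number of steps in all runs. The *total work* also charges one unit for each distance evaluation and each elementary arithmetic or memory operation.

**Definition 1.** An offline routing assigns a label $n_t\in[N]$ to each round. Let $t^-$ be the latest earlier round with the same label as $t$, or $0$ if there is none. Define
$$
\mathrm{OPT}_N=\min_{n_1,\dots,n_T}\ \sum_{t=1}^T\big(1+d(w_{t^-},w_t)\big).
$$

Thus $\mathrm{OPT}_N$ is the least total displacement of $N$ experts, plus one step to start each task. It is nonincreasing in $N$.

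The benchmark of Blum and Srinivas chooses labels and guesses $x_t$, with $x_0=w_0$, to minimize $\sum_t[d(x_{t^-},x_t)+d(x_t,w_t)]$. Call its value $\mathrm{TRAJ}_N$. The choice $x_t=w_t$ and the triangle inequality give
$$
\mathrm{TRAJ}_N\le \mathrm{OPT}_N-T\le2\,\mathrm{TRAJ}_N. \tag{1}
$$
The term $T$ reflects only that solver steps are indivisible. Appendix F.4 removes it for continuous search.

### 3.2 Structure of the model

Moving the nearest expert to each new solution does not suffice. On the line with $w_0=0$, let the solutions alternate between $2R$ and $3R$. One expert then moves a distance $R$ in every round after the first, while two offline experts move only once each.

We instead run the solver on a *copy* of an expert and leave the original frozen. An expert is thus a past solution $w_s$, and we identify it with its index $s$. It carries a time stamp $\tau_s$, where $\tau_0=0$.

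Experts are stored in *buckets* $G_{j,e}$, for levels $j\ge0$ and epochs $e\ge0$. Members of $G_{j,e}$ have stamps in $[e2^j,(e+1)2^j)$ and are more than $2^j$ apart. Initially, $G_{j,0}=\{0\}$ for every $j$, and all other buckets are empty. The *pool* of level $j$ at the start of round $t$ is
$$
P_{t,j}=G_{j,e}\cup G_{j,e-1},\qquad e=\lfloor\tau_{t-1}/2^j\rfloor, \tag{2}
$$
where $G_{j,-1}=\emptyset$.

### 3.3 Routing with key designs

*Key design I: Locality measured against a load clock.* We measure the locality of task $t$ by the first level whose pool is close to its solution:
$$
J_t=\min\{j\ge0:\ d(w_t,P_{t,j})\le3\cdot2^j\},\qquad \rho_t=2^{J_t}. \tag{3}
$$
The clock then advances by this load, divided by $4N$:
$$
\tau_t=\tau_{t-1}+\frac{\rho_t}{4N}. \tag{4}
$$
Cheap tasks barely age the stored experts, while expensive tasks age them quickly.

*Key design II: Early termination of insertion.* A new solution is offered to levels $0,1,2,\dots$ in order. Insertion stops at the first level that already has a nearby expert. This keeps the buckets separated and the bookkeeping small.

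> **Algorithm 1: Routing with parameter $N$**
>
> For $t=1,2,\dots$:
>
> 1. For $j=0,1,\dots$, run the solver for $3\cdot2^j$ steps from each expert in $P_{t,j}$. Stop when $w_t$ is returned.
> 2. Compute $\rho_t$ and $\tau_t$ from (3) and (4).
> 3. For $j=0,1,\dots$, let $G=G_{j,\lfloor\tau_t/2^j\rfloor}$. If $d(w_t,G)\le2^j$, end the round. Otherwise, add $t$ to $G$.

Both loops end, because the relevant bucket contains index $0$ for all large $j$. The state after round $t$ depends only on $w_1,\dots,w_t$. It can therefore be reconstructed without running the solver.

## 4 Theoretical results on routing

This section shows that the clock in (4) is slow enough to retain useful experts and fast enough to keep the pools small. We first check that the pools represent every recent solution.

**Lemma 1.** *For all $t\ge1$ and $j\ge0$:*

1. *If $0\le s<t$ and $\tau_{t-1}-\tau_s\le2^j$, then $d(w_s,P_{t,j})<2^{j+1}$.*
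2. *If $j\ge J_t$, then $d(w_t,P_{t,j})\le3\cdot2^j$.*

The proof is in Appendix A. By the first part, a task is cheap whenever some earlier solution is close to it in both distance and clock time. Let $L=\sum_{t=1}^T\rho_t$ be the total load.

**Proposition 1 (locality).** *Algorithm 1 satisfies $L\le4\,\mathrm{OPT}_N$.*

The proof is in Appendix B. Each offline expert can be idle for at most $\tau_T$ units of clock time. All $N$ of them together are idle for at most $L/4$, so the cost of aging can be absorbed into $L$.

**Proposition 2 (sparsity).** *Every bucket has at most $36N+1$ members, so every pool has at most $74N$. At most $12L/2^j$ of the rounds $1,\dots,T$ are inserted at level $j$.*

The proof is in Appendix C. Each member of a level-$j$ bucket accounts for its own share of recent load, of size at least $2^j/6$. Only $\mathcal O(N2^j)$ load fits in the relevant clock interval. This argument does not involve the dimension of the space.

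## 5 Theoretical results on the competitive ratio

We begin with the lower bound that our algorithms will match. It is elementary, and we claim no novelty for it. In lower bounds, the solver takes its full allowed time, and the algorithm learns nothing about the current solution before a run succeeds.

**Proposition 3.** *Suppose that a possibly randomized algorithm on $\mathcal X=\mathbb R$ has expected solver time at most $c\,\mathrm{OPT}_N+c'$ on every sequence. Then $c\ge3N/4$.*

The proof is in Appendix D. We now treat known and unknown $N$ separately.

### 5.1 Case I: The number of offline experts is known

**Theorem 1.** *In every metric space, Algorithm 1 has solver time at most $1776N\cdot\mathrm{OPT}_N$ and total work $\mathcal O(N\cdot\mathrm{OPT}_N)$. It stores $\mathcal O(N\ln(2\,\mathrm{OPT}_N))$ solutions. On $74N$ processors, its solver runs take parallel time at most $24\,\mathrm{OPT}_N$.*

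The proof is in Appendix E. We have not optimized the constants. The theorem has two consequences.

1) *Drift.* The lower bound in Proposition 3 uses i.i.d. tasks. Adversarial order and drifting sources therefore raise the worst-case ratio by only a constant factor.

2) *Parallelism.* The factor $N$ comes entirely from running several experts at once. With $\mathcal O(N)$ processors, the solver runs take only a constant factor longer than the offline benchmark.

### 5.2 Case II: The number of offline experts is unknown

Sharing time among copies of Algorithm 1 with parameters $k=1,2,4,\dots$ loses logarithmic factors, since the shares must sum to one. We instead let the copies vote, and search only the points that a weighted majority would search. The next lemma covers those points at a cost comparable to that of one copy.

**Lemma 2 (weighted covering).** *Consider $n$ closed balls with centers $x_i$, radii $r_i$ and weights $a_i>0$. In $\mathcal O(n^3+1)$ operations, one can find $S\subseteq[n]$ such that:*

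1. *$\sum_{i\in S}r_i\le2\sum_{i=1}^na_ir_i$.*
2. *Every point that lies in balls of total weight at least $1/2$ is within $3r_i$ of $x_i$ for some $i\in S$.*

Let $k$ range over the powers of two, and mark the quantities of Algorithm 1 with parameter $k$ by a superscript $(k)$. These copies are only simulated on past solutions. Fix $\phi\in\{0,1\}$, where $\phi=1$ charges a copy for its bookkeeping, and define
$$
c_t^{(k)}=k\rho_t^{(k)},\qquad C_t^{(k)}=\sum_{s=1}^t\big(c_s^{(k)}+\phi k^4\big).
$$
Let $B_t$ be the least power of two that is at least $\min_kC_t^{(k)}$. Let $U_t$ be the least power of two that is at least $\max_{s\le t}d(w_0,w_s)$.

Copy $k$ is *active* in round $t\ge2$ if $C_{t-1}^{(k)}\le B_{t-1}$. The active set is nonempty, and it is finite because $c_t^{(k)}\ge k$. A *phase* is a maximal interval of rounds $t\ge2$ on which $(B_{t-1},U_{t-1})$ is constant. Within a phase, the active set can only shrink.

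> **Algorithm 2: Routing without $N$**
>
> In round 1, run the solver from $w_0$ for $b=1,2,4,\dots$ steps until it succeeds. For $t=2,3,\dots$:
>
> 1. If a phase begins, set $q_k=1/(2k)$ for each active $k$. Discard the weights of inactive copies, and put $\lambda_{t,k}=q_k/\sum_{k'}q_{k'}$.
> 2. For $b=1,2,4,\dots$, until $w_t$ is returned:
>    - Run the solver from $w_0$ for $b$ steps.
>    - For each active $k\le b$, take the balls of radius $3b/k$ around the experts in $P^{(k)}_{t,\log_2(b/k)}$. Give each of them weight $\lambda_{t,k}$.
>    - Apply Lemma 2 to all these balls. For each $i\in S$, run the solver from $x_i$ for $3r_i$ steps.
> 3. For each active $k$, multiply $q_k$ by $1-\ell_{t,k}/2$, where $\ell_{t,k}=\min\{1,c_t^{(k)}/U_{t-1}\}$.

**Theorem 2.** *The following hold in every metric space, on every sequence, and for all $N\ge1$ simultaneously.*

1. *Algorithm 2 with $\phi=0$ has solver time $\mathcal O(N\cdot\mathrm{OPT}_N)$.*
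2. *There is a deterministic algorithm, independent of $N$, with total work*
$$
\mathcal O\Big(\min\big\{N\cdot\mathrm{OPT}_N+N^4T,\ \ N\ln^2(2N)\cdot\mathrm{OPT}_N\big\}\Big).
$$

The proofs of Lemma 2 and Theorem 2 are in Appendix F. We make two observations.

1) *Adaptation.* By Proposition 3, the first part is optimal for each $N$, even among randomized algorithms designed for that $N$. Since Algorithm 2 is deterministic, its guarantee also holds against an adaptive adversary.

2) *Bookkeeping.* The second part has the optimal order whenever the benchmark spends at least $N^3$ steps per task on average. For cheaper tasks, it is within $\mathcal O(\ln^2(2N))$ of optimal.

### 5.3 Other growth rates of the solver

Suppose that the solver needs $d(x,w_t)^p$ steps, and replace $d$ by $d^p$ in Definition 1. For $0<p\le1$, the function $d^p$ is a metric, so both theorems apply. This range cannot be extended.

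**Proposition 4.** *For every $p>1$, no deterministic or randomized algorithm has a bounded competitive ratio against $N=2$ experts in the Euclidean plane.*

The proof is in Appendix G.

## 6 Conclusion

The optimal competitive ratio for online ball search against $N$ moving guesses is $\Theta(N)$, and one deterministic algorithm attains it for all $N$. The proof treats past solutions as experts and routes by displacement and accumulated load. One gap remains in the accounting of overhead. When $N$ is unknown and all bookkeeping is charged, we have not shown that the additive term $N^4T$ in Theorem 2 can be reduced to $NT$.

# Appendix

## A Proof of Lemma 1

Every member $s\ge1$ of a level-$j$ bucket was offered to level $j+1$ in round $s$. It was either inserted there or found to be within $2^{j+1}$ of a member. Index $0$ belongs to every level. Hence
$$
s\in G_{j,e}\ \Longrightarrow\ d(w_s,w_{s'})\le2^{j+1}\ \text{ for some } s'\le s \text{ in } G_{j+1,\lfloor e/2\rfloor}. \tag{5}
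$$

Every $w_s$ is within distance $1$ of a member of $G_{0,\lfloor\tau_s\rfloor}$ with index at most $s$. Apply (5) repeatedly. We find that $w_s$ is within $1+2+\dots+2^j<2^{j+1}$ of a member of $G_{j,\lfloor\tau_s/2^j\rfloor}$ with index at most $s$. If $\tau_{t-1}-\tau_s\le2^j$, this bucket is one of the two in (2). This proves the first part.

If $e'\in\{e-1,e\}$, then $\lfloor e'/2\rfloor\in\{\lfloor e/2\rfloor-1,\lfloor e/2\rfloor\}$. By (5), each member of $P_{t,j}$ is therefore within $2^{j+1}$ of $P_{t,j+1}$. So $d(w_t,P_{t,j})\le3\cdot2^j$ implies $d(w_t,P_{t,j+1})\le5\cdot2^j\le3\cdot2^{j+1}$. Induction from $J_t$ proves the second part. ∎

## B Proof of Proposition 1

Fix $s<t$. Let $2^j$ be the least power of two that is at least both $d(w_s,w_t)$ and $\tau_{t-1}-\tau_s$. Lemma 1 gives $d(w_t,P_{t,j})<2^j+2^{j+1}$. Thus $J_t\le j$, and
$$
\rho_t\le1+2d(w_s,w_t)+2(\tau_{t-1}-\tau_s). \tag{6}
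$$

Take an optimal offline routing and use $s=t^-$. For rounds with the same label, the intervals $[\tau_{t^-},\tau_{t-1}]$ are disjoint subsets of $[0,\tau_T]$. Since there are $N$ labels,
$$
\sum_{t=1}^T(\tau_{t-1}-\tau_{t^-})\le N\tau_T=\frac L4.
$$
Summing (6) gives
$$
L\le T+2\sum_{t=1}^Td(w_{t^-},w_t)+\frac L2\le2\,\mathrm{OPT}_N+\frac L2.
$$
Rearranging proves the claim. ∎

## C Proof of Proposition 2

**Parents.** For each $t\ge1$, choose a parent $\pi(t)\in P_{t,J_t}$ within distance $3\rho_t$ of $w_t$. Then $\pi(t)<t$, and (2) gives $\tau_{t-1}-\tau_{\pi(t)}<2\rho_t$. Together with (4), this yields
$$
d(w_t,w_{\pi(t)})\le3\rho_t,\qquad 0<\tau_t-\tau_{\pi(t)}\le3\rho_t. \tag{7}
$$

**Chains.** Fix a bucket $G_{j,e}$ and put $R=2^j$. For a member $t\ge1$, define $t_0=t$ and $t_{i+1}=\pi(t_i)$. Stop at the first $h$ for which either $t_h=0$ or $\sum_{i=0}^h\rho_{t_i}\ge R/6$. Call $\{t_0,\dots,t_h\}$ the chain of $t$. Since $\sum_{i<h}\rho_{t_i}<R/6$, (7) gives
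$$
d(w_t,w_{t_i})<R/2,\qquad 0\le\tau_t-\tau_{t_i}<R/2\qquad(0\le i\le h). \tag{8}
$$

The chain cannot contain $0$. If it did, (8) would give $\tau_t<R/2$, so $e=0$. Then $t$ and $0$ would be members of the same bucket at distance less than $R/2$, contrary to the insertion rule. Every chain therefore has total load at least $R/6$.

Members of the bucket are more than $R$ apart, so their chains are disjoint by (8). All stamps in these chains lie in
$$
I_e=\big((e-\tfrac12)R,\ (e+1)R\big).
$$

**Size of a bucket.** The indices with stamps in $I_e$ form an interval $z,\dots,z'$. By (4),
$$
\sum_{s=z+1}^{z'}\rho_s=4N(\tau_{z'}-\tau_z)<6NR.
$$
Hence at most $36N$ chains avoid $z$. If $e\ge1$, at most one further chain contains $z$. If $e=0$, then $z=0$ lies in no chain, and it is the only member without a chain. In both cases $|G_{j,e}|\le36N+1$. Thus $|P_{t,j}|\le72N+2\le74N$.

**Number of insertions.** Each stamp belongs to at most two of the intervals $I_e$. The chains of all level-$j$ buckets therefore have total load at most $2L$. Each has load at least $R/6$, so there are at most $12L/R$ of them. ∎

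## D Proof of Proposition 3

Let $w_0=0$, and draw $w_1,\dots,w_T$ independently and uniformly from $[0,NR]$.

Condition on the past and on the algorithm's random choices. Until a run succeeds, the schedule of runs in the current round is fixed. Its first $u$ steps cover a set of length at most $2u$. The probability of success within $u$ steps is thus at most $2u/(NR)$. The expected cost of the round is at least
$$
\int_0^{NR/2}\Big(1-\frac{2u}{NR}\Big)\,du=\frac{NR}4.
$$

Offline, divide $[0,NR]$ into $N$ intervals of length $R$, and label each task by its interval. Given the labels, consecutive solutions with the same label have expected distance $R/3$. The first move of each expert has length at most $NR$. Hence
$$
\mathbb E[\mathrm{OPT}_N]\le T(1+R/3)+N^2R.
$$
Letting first $T$ and then $R$ tend to infinity gives $c\ge3N/4$. ∎

## E Proof of Theorem 1

**Solver time.** The search in round $t$ ends by level $J_t$. With one processor per pool member, it takes time at most $\sum_{j\le J_t}3\cdot2^j\le6\rho_t$. By Propositions 1 and 2, the parallel time is at most $6L\le24\,\mathrm{OPT}_N$. The solver time is at most $74N$ times this bound.

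**Memory.** At each level, keep only the two latest nonempty buckets and their epoch numbers. Older buckets never appear in a pool again. Levels without insertions contain only $G_{j,0}=\{0\}$ and need no storage. By Proposition 2, insertions occur only when $2^j\le12L$. The algorithm therefore stores $\mathcal O(N\ln(2L))$ solutions.

**Bookkeeping.** Inspecting one level takes $\mathcal O(N)$ operations. Steps 1 and 2 each inspect at most $1+J_t\le2\sqrt{\rho_t}$ levels in round $t$. By the Cauchy–Schwarz inequality, these numbers sum to $\mathcal O(\sqrt{TL})$.

Step 3 inspects one level per insertion and one more per round. By Proposition 2 and $T\le L$, its total number of inspections is at most
$$
T+\sum_{j\ge0}\min\{T,12L/2^j\}\le T+\sum_{j\ge0}\sqrt{12TL/2^j}=\mathcal O(\sqrt{TL}).
$$
All operations other than solver steps thus cost
$$
\mathcal O\big(N\sqrt{TL}\big). \tag{9}
$$
This is $\mathcal O(NL)=\mathcal O(N\cdot\mathrm{OPT}_N)$. ∎

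## F Proof of Theorem 2

We first prove Lemma 2 and bound the budgets used by Algorithm 2. The theorem then follows in Appendix F.3.

### F.1 Proof of Lemma 2

Give ball $i$ the residual weight $a_i$, and set $\Theta=0$. While $\Theta<1/2$, do the following.

1. Scan the balls of positive residual weight in order of nonincreasing radius. Keep ball $i$ if $d(x_i,x_g)>r_i+r_g$ for every ball $g$ already kept in this scan. Call the resulting family $S'$.
2. Let $\theta$ be the minimum of $1/2-\Theta$ and the residual weights in $S'$. Subtract $\theta$ from those weights, and add $\theta$ to $\Theta$.

Each iteration except the last reduces some residual weight to zero. There are therefore at most $n+1$ iterations, each taking $\mathcal O(n^2+1)$ operations. Output the family with the smallest sum of radii.

Ball $i$ loses at most $a_i$ weight in total. Hence
$$
\sum_{\text{iterations}}\theta\sum_{i\in S'}r_i\le\sum_ia_ir_i.
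$$
The values of $\theta$ sum to $1/2$, which proves the first part.

Now let $x$ lie in balls of total weight at least $1/2$. The balls of each family are disjoint, so an iteration lowers the residual weight at $x$ by at most $\theta$. At the start of every iteration, $x$ therefore lies in some ball $i$ of positive residual weight. Either $i$ is kept, or some kept ball $g$ has $r_g\ge r_i$ and $d(x_i,x_g)\le r_i+r_g$. In the latter case, $d(x,x_g)\le3r_g$. So every family produced satisfies the second part. ∎

### F.2 The sum of the budgets

Let $b_t$ be the last value of $b$ used in round $t$.

**Lemma 3.** *For either value of $\phi$, the solver time in round $t$ is $\mathcal O(b_t)$, and $\sum_{t=1}^Tb_t\le164B_T$.*

*Proof.* At budget $b$, Proposition 2 bounds the weighted sum of radii by
$$
\sum_k\lambda_{t,k}\cdot74k\cdot\frac{3b}k\le222b.
$$
By Lemma 2, this budget uses at most $b+6\cdot222b$ solver steps. Summing over the powers of two up to $b_t$ proves the first claim.

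**One round.** The runs from $w_0$ ensure that $b_t\le U_t$. Following parents back to $0$ in (7) gives $d(w_0,w_s)\le3\sum_{s'\le s}\rho^{(k)}_{s'}$ for every copy $k$. Consequently,
$$
U_t\le6C_t^{(k)}/k\quad\text{for every }k,\qquad\text{and so}\qquad U_t\le6B_t. \tag{10}
$$

Call a round *ordinary* if $t\ge2$ and $U_t=U_{t-1}$. In the other rounds, the values $U_t$ are distinct powers of two. Their budgets thus sum to at most $2U_T\le12B_T$.

Let $t\ge2$, and suppose that an active copy has $c_t^{(k)}\le b$. Then $k\le b$ and $J_t^{(k)}\le\log_2(b/k)$. By the second part of Lemma 1, one of its balls at budget $b$ contains $w_t$. If such copies have total weight at least $1/2$, Lemma 2 shows that budget $b$ succeeds.

If $b_t>1$, then budget $b_t/2$ failed. Since each $c_t^{(k)}$ is a power of two, copies of total weight at least $1/2$ have $c_t^{(k)}\ge b_t$. This also holds if $b_t=1$. In an ordinary round we have $b_t\le U_{t-1}$, and therefore
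$$
b_t\le2U_{t-1}\sum_k\lambda_{t,k}\ell_{t,k}. \tag{11}
$$

**One phase.** Let copy $k$ be active throughout a phase $\mathcal I$. The initial total weight is at most $1$. Step 3 multiplies it by $1-\frac12\sum_{k'}\lambda_{t,k'}\ell_{t,k'}$, and discarding copies only lowers it. Compare the final total weight with the weight of copy $k$. Using $e^{-x}\le1-x/2\le e^{-x/2}$ on $[0,1]$, we obtain
$$
\frac1{2k}\exp\Big(-\sum_{t\in\mathcal I}\ell_{t,k}\Big)\le\exp\Big(-\frac12\sum_{t\in\mathcal I}\sum_{k'}\lambda_{t,k'}\ell_{t,k'}\Big).
$$
Let $U$ be the value of $U_{t-1}$ in this phase. Taking logarithms and using (11) gives
$$
\sum_{t\in\mathcal I\text{ ordinary}}b_t\le4\sum_{t\in\mathcal I}\min\{c_t^{(k)},U\}+4U\ln(2k). \tag{12}
$$

**All phases.** Consider a maximal block of rounds on which $B_{t-1}$ equals a fixed value $B$. Let $t^*$ be its last round, and choose a copy $k$ that is active in round $t^*$. This copy is active throughout the block, and $C^{(k)}_{t^*-1}\le B$. By (10), $U^*:=U_{t^*-1}\le6B/k$.

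The phases in the block have distinct values of $U$, which sum to at most $2U^*$. Sum (12) over these phases, bounding the term of round $t^*$ by $U^*$. Since $\ln(2k)\le k$, the ordinary budgets in the block total at most
$$
4(B+U^*)+8U^*\ln(2k)\le76B.
$$
Different blocks have distinct values of $B$, each a power of two at most $B_T$. All ordinary rounds thus contribute at most $152B_T$. Adding the other rounds proves the lemma. ∎

### F.3 Final proof of Theorem 2

Given $N$, let $k$ be the power of two with $N\le k<2N$. Proposition 1 and $\mathrm{OPT}_k\le\mathrm{OPT}_N$ give
$$
B_T\le2C_T^{(k)}\le16N\cdot\mathrm{OPT}_N+32\phi N^4T. \tag{13}
$$
With Lemma 3 and $\phi=0$, this proves the first part.

For the second part, we first show that Algorithm 2 with $\phi=1$ can be implemented with total work $\mathcal O(B_T)$.

**Simulating the copies.** Store all past solutions and maintain a cap $B$, initially $1$. Simulate each copy with $k^4\le B$, and abandon it when its cumulative charge exceeds $B$. When computing $J_t^{(k)}$, inspect only levels with $k2^j\le B$. If none qualifies, the copy has exceeded the cap. Perform its insertion step only if it survives the round.

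If all copies have been abandoned, double $B$ and simulate again from round 1. This procedure finds $B_t$, the active copies and their states. The last loss of an abandoned copy is not needed, because its weight is discarded or reset before the next search.

Under cap $B$, copy $k$ completes at most $B/k^4$ rounds, with total load at most $B/k$. By (9), these rounds cost
$$
\mathcal O\Big(k\sqrt{(B/k^4)(B/k)}\Big)=\mathcal O(Bk^{-3/2}).
$$
Its abandoned round costs $\mathcal O(k\ln(2B))$. The sum over powers of two $k\le B^{1/4}$ is $\mathcal O(B)$, and the sum over all caps is $\mathcal O(B_T)$.

**Computing the covers.** Let $K_t$ be the largest active parameter in round $t\ge2$. Then $(t-1)K_t^4\le B_T$. Each application of Lemma 2 involves $\mathcal O(K_t)$ balls, and the round has $1+\log_2b_t=\mathcal O(b_t^{1/7})$ applications. By Young's inequality, the covers and weight updates cost
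$$
\mathcal O\big(K_t^3b_t^{1/7}\big)=\mathcal O\big(K_t^{7/2}+b_t\big).
$$
Since $T\le B_T$,
$$
\sum_{t=2}^TK_t^{7/2}\le B_T^{7/8}\sum_{t=2}^T(t-1)^{-7/8}\le8B_T^{7/8}T^{1/8}\le8B_T.
$$
Together with Lemma 3 and (13), this bounds the total work by $\mathcal O(N\cdot\mathrm{OPT}_N+N^4T)$.

**Taking the minimum.** Let $\Pi_0$ be this implementation. For $i\ge1$, let $\Pi_i$ be Algorithm 1 with parameter $2^{i-1}$. Run these programs in stages $m=0,1,2,\dots$, giving $\Pi_i$ a further $\lfloor2^m/((i+1)(i+2))\rfloor$ operations in stage $m$. A stage costs $\mathcal O(2^m)$, including scheduling.

A round ends as soon as any program finds its solution. The schedule resumes from the same position when the next task arrives. A program that is behind skips any search whose solution is already known and performs only its updates. Updates depend only on the solutions, so this never increases its work.

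Suppose that $\Pi_i$ alone uses $W_i$ operations. Then all tasks are solved by the end of the first stage with $2^m\ge(i+1)(i+2)W_i$. The combined work is therefore $\mathcal O((i+1)^2W_i)$ for every $i$. The choice $i=0$ gives the first term of the minimum. The choice $i=1+\lceil\log_2N\rceil$ gives the second, by Theorem 1. ∎

### F.4 Continuous search

Suppose that search radii grow continuously and that the cost is their sum. For $\sigma>0$, apply the first part of Theorem 2 to the metric $d/\sigma$. By (1), this gives an explicit strategy with cost $\mathcal O(N(\mathrm{TRAJ}_N+\sigma T))$.

A limit removes the additive term. Given $w_0,\dots,w_{t-1}$, let $r_s^\sigma(u)$ be the total time that this strategy schedules for center $w_s$ during the first $u$ units of round $t$, if no run succeeds. These finitely many functions are nondecreasing and $1$-Lipschitz, and they sum to $u$. Take their pointwise limits along one fixed nonprincipal ultrafilter on $\sigma=1,\frac12,\frac13,\dots$. The limits $r_s$ have the same properties and define a deterministic online strategy.

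Fix a finite sequence of solutions. Let $u_t^\sigma$ be the first time at which $r_s^\sigma(u)\ge d(w_s,w_t)$ for some $s<t$, and let $u_t$ be its limit. One index $s$ satisfies this inequality along the ultrafilter. The Lipschitz property then gives $r_s(u_t)\ge d(w_s,w_t)$. So the limiting strategy costs at most $\sum_tu_t=\mathcal O(N\cdot\mathrm{TRAJ}_N)$ for every $N$. This last step proves existence only, and no other result relies on it.

## G Proof of Proposition 4

Constants in this proof may depend on $p$. Let $w_0=(0,0)$, take a large integer $n$, and put $h=n^{1/p}$ and $q=\min\{p,2\}$. The first $2n$ solutions are
$$
(1,0),(1,0),(2,0),(2,0),\dots,(n,0),(n,0).
$$
The last solution $(x,y)$ is uniform on $[0,n]\times[0,h]$.

Offline, both experts walk along the axis, each serving one copy of each point. The second stops at $(\lceil x\rceil,0)$, and the first serves all remaining points on the axis. The second then serves the last task. The total cost is at most $(2n+1)+2n+(1+h)^p=\mathcal O(n)$.

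Online, a run of $m\ge1$ steps covers a disc of radius $r=m^{1/p}\ge1$. Its intersection with the rectangle has area at most
$$
4r\min\{r,h\}\le4r^qh^{2-q}\le4mh^{2-q}.
$$
The probability of solving the last task within $u$ steps is therefore at most $4u/(nh^{q-1})$. Integrating as in Appendix D, the expected cost is at least $nh^{q-1}/8$. Since $q>1$, the ratio tends to infinity with $n$. ∎
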